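\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{claim}{Claim}

\newcommand{\BB}{\mathrm{BB}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{On the gaps between the entropies of undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gadouleau proved that the entropy (asymptotic guessing number) of an undirected graph takes finitely many values below any bound, and that no value up to four has denominator larger than three. We determine how close these values come to an integer from above. For large $k$, the distance from $k$ to the next value is $1/\BB(\Theta(k^2))$, where the busy beaver number $\BB(n)$ is the largest integer that has an $n$-bit program. The small gaps are witnessed by graphs of entropy exactly $k+1/N$ with $N$ an integer. In particular, the denominators of the rational entropies up to $k$ grow faster than any computable function of $k$.
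\end{abstract}

\section{Introduction}

\subsection{The entropy of a graph and its values}

The \textbf{entropy} $H(G)$ of a graph measures how many fixed points a finite dynamical system can have when its interactions follow the edges of $G$. It was introduced by Riis \cite{Rii} in the study of network coding, and it is also the storage capacity of $G$ in distributed storage \cite{Maz}.

Let $\mathcal H$ be the set of entropies of finite undirected graphs. Gadouleau \cite{Gad} showed that $\mathcal H\cap[0,k]$ has $2^{O(k^2)}$ elements at most, and that
\[
\mathcal H\cap[0,4]=\{0,\,1,\,2,\,5/2,\,3,\,7/2,\,11/3,\,4\}.
\]
Each integer $k\ge0$ is therefore followed by a \textbf{gap}
\[
\gap(k)=\min\{x-k : x\in\mathcal H,\ x>k\},
\]
and the first four gaps are $1,1,1/2,1/2$. One may hope to strengthen the finiteness theorem by bounding the gaps from below, or the denominators from above.

The usual estimates of the entropy encourage this hope. The fractional clique cover bound \cite{CM} and the Shannon bound are values of linear programs, so their denominators are bounded by computable functions of the order $n$ of the graph. For the fractional clique cover number, Bonamy, Hylasov\'a, Kaiser and Sereni \cite{BHKS} recently obtained denominators as large as $2^{n/2}$. However, neither estimate is always tight \cite{BCDRV}. We show that no computable bound holds for the entropy itself, and that $1/\gap(k)$ is a busy beaver number for programs of $\Theta(k^2)$ bits.

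\subsection{Computation in networks}

Li \cite{Li} proved that network coding solvability is undecidable. K\"uhne and Yashfe \cite{KY} proved undecidability results for entropic matroids, and Yashfe \cite{Yas} proved that membership in the closure of the entropic cone is undecidable. These results concern whether a set of constraints can be met, exactly or in the limit. They do not give the optimal rate when it cannot. In the different model of Gaussian networks, where the gains are numerical parameters, every nonnegative lower semicomputable real is a capacity \cite{Gau}.

Our problem requires the exact entropy of a graph, so we must control every trade-off between violating the constraints and gaining rate. We encode a computation by linear maps, in such a way that each step divides a certain rank by a large constant. A violation of the constraints is amplified at most exponentially during the computation, and the constant is chosen to absorb this. Violations then never pay, however long the computation lasts.

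Two ideas come from earlier work. The encoding of products of maps by triangles is that of Dowling geometries, as in \cite{KY}, and Claim \ref{cl:exists} below is a quantitative relative of Yashfe's Desargues-type extension theorem \cite{Yas}. Absorbing the errors of a long derivation in a geometric decay is in the spirit of the work of Mehta, Slofstra and Zhao \cite{MSZ} on positivity in operator algebras.

\subsection{Outline}

Section \ref{sec:background} collects what we need about graph entropy, polymatroids and computation. Section \ref{sec:results} states the theorem, proves four lemmas, and then assembles them.

\section{Background}\label{sec:background}

Graphs are finite and simple. A \textbf{code} on $G=(V,E)$ over an alphabet $[q]$ of size $q$ is a nonempty set $\mathcal C\subseteq[q]^V$ on which each coordinate $x_v$ is a function of the coordinates in the neighbourhood $N(v)$. The \textbf{guessing number} $g(G,q)$ is the maximum of $\log_q|\mathcal C|$ over all codes, and $H(G)=\sup_{q\ge2}g(G,q)$. The entropy is additive over disjoint unions and does not increase when edges are deleted. Moreover $H(K_1)=0$, $H(K_2)=1$, and $H(G)\le|S|+H(G-S)$ for all $S\subseteq V$; see \cite{Gad}.

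A \textbf{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. Commas in its argument denote unions. We write $h(S\mid T)=h(S,T)-h(T)$ and $I(S;T\mid U)=h(S\mid U)-h(S\mid T,U)$. We often use the inequality $h(S\mid U)\le h(S\mid T)+h(T\mid U)$.

A polymatroid is \textbf{almost entropic} if it is a limit of joint entropy functions of finite random variables. On a given ground set these form a convex cone \cite{ZY}. Hence, if $h$ is almost entropic, so is $h(\,\cdot\mid T)$. A uniformly random word of a code $\mathcal C$, with entropies taken in base $q$, gives an almost entropic $h$ on $V$ with
\begin{equation}\label{eq:code}
h(v)\le1,\qquad h(v\mid N(v))=0,\qquad h(V)=\log_q|\mathcal C|.
\end{equation}
The only non-Shannon tool we use is the Ahlswede--K\"orner lemma.

\begin{lemma}[\cite{MMRV,Mat,Kac}]\label{lem:AK}
Let $h$ be almost entropic and let $S,T,U$ be subsets of its ground set. Then $h$ has an almost entropic extension by one element $z$ such that $h(z\mid S,T)=0$ and $h(S'\mid z)=h(S'\mid U)$ for $S'=S$, $T$ and $S\cup T$.
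\end{lemma}

In this extension $h(z)=I(S,T;U)$, and consequently
\begin{equation}\label{eq:AK}
h(z\mid S)=I(U;T\mid S),\qquad h(z\mid T)=I(U;S\mid T).
\end{equation}

Fix an optimal universal machine $\mathsf U$ whose programs are binary strings and whose outputs are positive integers \cite{LV}. Let $\BB(x)$ be its largest output on a program of length at most $x$; this is defined for large $x$. Optimality implies that every partial computable function $\phi$ satisfies $\phi(\pi)\le\BB(|\pi|+c_\phi)$ whenever $\phi(\pi)$ is defined, where $c_\phi$ is a constant.

A \textbf{queue machine} has a finite set $Q$ of states, a finite alphabet $\Lambda$, an initial state $q_0$, and a queue that initially holds one letter $x_0$. Each pair $\theta=(q,x)\in Q\times\Lambda$ has a next state $q_\theta$ and a word $p_\theta\in\Lambda^*$, and some pairs are called \textbf{reading}. In state $q$, the machine removes the first letter $x$ of the queue, moves to $q_\theta$, and appends $p_\theta$. If $\theta$ is reading, it then also appends the next letter of its input. It stops when the queue is empty. A queue machine can simulate any Turing machine with a one-way input \cite{SS}. It keeps the work tape in the queue, rotates it once per simulated step, and erases it when the simulation halts.

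\section{Main results}\label{sec:results}

\begin{theorem}\label{th:main}
There are constants $c_1,c_2>0$ such that the following hold for all sufficiently large integers $k$.
\begin{enumerate}
\item Some undirected graph has entropy exactly $k+1/N$, where $N$ is an integer and $N>\BB(c_1k^2)$.
\item No undirected graph has entropy strictly between $k$ and $k+1/\BB(c_2k^2)$.
\end{enumerate}
Thus $\BB(c_1k^2)<1/\gap(k)\le\BB(c_2k^2)$.
\end{theorem}

If $f:\mathbb N\to\mathbb N$ is computable, then $f(k)\le\BB(\log_2k+O(1))$. This gives the following.

\begin{corollary}
For every computable $f:\mathbb N\to\mathbb N$ and all sufficiently large $k$, the set $\mathcal H$ contains $k+1/N$ for some integer $N>f(k)$.
\end{corollary}

Part 2 of the theorem rests on the reduction behind Gadouleau's finiteness theorem. We recall its short proof.

\begin{lemma}[\cite{Gad}]\label{lem:kernel}
If $H(G)<k+1$, then $G$ has an induced subgraph $G'$ on at most $4k$ vertices such that $H(G)-H(G')$ is an integer.
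\end{lemma}

\begin{proof}
Suppose $G$ has more than $4k$ vertices. A maximum matching has at most $k$ edges, so the vertices it misses form an independent set $I$ with $|N(I)|<|I|$. Let $J\subseteq I$ be minimal with $|N(J)|<|J|$. By Hall's theorem, all but one vertex of $J$ can be matched into $N(J)$, and this matching covers $N(J)$. The vertices of $J$ are isolated in $G-N(J)$. Hence $H(G)=|N(J)|+H(G-J-N(J))$, and we iterate.
\end{proof}

The next three lemmas serve Part 1. The first replaces graphs by a more flexible object.

A \textbf{system} is a finite set $E$ of variables with a finite set $\mathcal D$ of \textbf{dependencies} $S\to v$, where $S\subseteq E$ and $v\in E\setminus S$. We call $v$ the head of the dependency. A \textbf{linear solution} of length $t$ assigns to each $v$ a subspace $U_v$ of a common vector space over $\F_2$, with $\dim U_v\le t$ and $U_v\subseteq\sum_{u\in S}U_u$ for each dependency $S\to v$. Its rate is $t^{-1}\dim\sum_vU_v$.

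A polymatroid $h$ on $E$ is \textbf{admissible} if it is almost entropic and $h(v)\le1$ for all $v$. Its \textbf{violation} is
\[
\xi(h)=\sum_{v\in E}\ \max_{S\to v}h(v\mid S),
\]
where an empty maximum is $0$. The system has \textbf{stable value} $r$ if it has a linear solution of rate $r$, and $h(E)\le r+3\xi(h)$ for every admissible $h$.

The following construction uses a variant of the butterfly gadget of Dougherty and Zeger \cite{DZ}.

\begin{lemma}\label{lem:graph}
If a system has stable value $r$, then some graph on $14(2|E|+|\mathcal D|)$ vertices has entropy $12|E|+14|\mathcal D|+2r$.
\end{lemma}

\begin{proof}
Form a graph with vertices $a_v,x_v$ for $v\in E$ and $b_d$ for $d\in\mathcal D$. Let $B_v$ be the set of those $b_d$ for which $d$ has head $v$. Make $B_v\cup\{x_v\}$ a clique and join $x_v$ to $a_v$. For each dependency $d=(S\to v)$, join $b_d$ to $a_u$ for all $u\in S$.

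Take seven \emph{forward} and seven \emph{backward} copies of this graph. In a forward copy, call the $a$-vertices \emph{left} and the $b$-vertices \emph{right}. In a backward copy, do the opposite. Join every left vertex to every right vertex of every other copy, and call the result $G$. Let $L$ and $R$ be its sets of left and right vertices, and put $\beta=|E|-r$. We show that $H(G)=|L|+|R|-2\beta$, which is the stated value.

\emph{Lower bound.} In a linear solution of length $t$ and rate $r$, choose $t$ vectors spanning each $U_v$. Each dependency gives $t$ linear relations among these vectors. Together they form a matrix $M$ with $t\times t$ blocks $M_{du}$, where for $d=(S\to v)$ the block $M_{dv}$ is the identity and $M_{du}=0$ for $u\notin S\cup\{v\}$. Its rank is at most $t\beta$, so $M=PQ$ with inner dimension $t\beta$.

Use the alphabet $\F_2^t$, and in each copy set $x_v=a_v+\sum_{b\in B_v}b$. Each copy contributes the vector $Qa$ to the side containing its $a$-vertices, and $P^\top b$ to the other side. Require the contributions to each side to sum to zero. This leaves a space of dimension at least $t(|L|+|R|-2\beta)$.

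This space is a code. From the other copies, a vertex $b_d$ with $d=(S\to v)$ learns $Qa$ for its own copy, and hence $(Ma)_d$. It sees $a_u$ for $u\in S$, so it finds $a_v$, and then its own value from its clique. Similarly $a_v$ learns $P^\top b$, and hence $(M^\top b)_v$. It sees $b_d$ whenever $v$ is on the left side of the dependency $d$, so it finds $\sum_{b\in B_v}b$, and then its own value from $x_v$.

\emph{Upper bound.} Let $h$ satisfy \eqref{eq:code}, and put $\Delta(S\mid T)=|S|-h(S\mid T)\ge0$. This is increasing in $T$, and it satisfies the chain rule and is superadditive on disjoint sets $S$. Since $L\cup R$ determines every vertex, we must show that $\Delta(L,R)\ge2\beta$.

Let $L_i,R_i$ be the two sides of copy $i$. For a forward copy put
\[
e_i^L=\sum_v\Delta(a_v\mid R),\qquad e_i^R=\sum_v\Delta(B_v\mid L).
\]
For a backward copy exchange $L$ and $R$ throughout. Let $e_i=e_i^L+e_i^R$.

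Fix a forward copy $i$ and a dependency $d=(S\to v)$. Let $W=\{a_u:u\in S\}\cup(L\setminus L_i)$. The neighbours of $b_d$ lie in $W\cup B_v\cup\{x_v\}$, so
\[
h(a_v\mid W)+h(B_v\mid L)\le h(a_v,B_v\mid W)\le|B_v|+h(a_v\mid x_v,B_v).
\]
Next, $x_v$ is determined by $a_v$ and $B_v$, while $a_v$ is determined by $x_v$ and $R$. Therefore
\[
h(a_v\mid x_v,B_v)=h(a_v\mid B_v)-h(x_v\mid B_v)\le1-h(x_v\mid R)\le1-h(a_v\mid R).
\]
Hence $h(a_v\mid W)\le\Delta(a_v\mid R)+\Delta(B_v\mid L)$. Thus $h(\,\cdot\mid L\setminus L_i)$, restricted to $L_i$, is admissible with violation at most $e_i$. By stability, $\Delta(L_i\mid L\setminus L_i)\ge\beta-3e_i$. In the same way $\Delta(R_j\mid R\setminus R_j)\ge\beta-3e_j$ for a backward copy $j$. It follows that
\[
\Delta(L,R)=\Delta(L)+\Delta(R\setminus R_j\mid L)+\Delta(R_j\mid L,R\setminus R_j)\ge2\beta-3e_i-3e_j+\sum_{l\ne j}e_l^R.
\]
By symmetry, the last sum may be replaced by $\sum_{l\ne i}e_l^L$. Adding the two inequalities gives
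\[
2\Delta(L,R)\ge4\beta+\sum_le_l-7(e_i+e_j).
\]
Choose $i$ and $j$ to minimise $e_i$ and $e_j$ among the forward and backward copies respectively. The right side is then at least $4\beta$.
\end{proof}

We now build systems from linear maps. A \textbf{presentation} $\Pi$ consists of finitely many
\begin{itemize}
\item \emph{generators}, one of which is called $1$;
\item \emph{relations} $ab=c$ between generators, including $a1=a$ and $1a=a$ for every $a$;
\item \emph{covers} $a\le B$, where $B$ is a set of generators not containing $a$.
\end{itemize}
Its size is the total number of generators, relations and covers. A cover counts once, however large $B$ is. A \textbf{representation} assigns to each generator an endomorphism of a finite-dimensional space $W$ over $\F_2$, such that $1$ is the identity, the relations hold, and $\operatorname{im}a\subseteq\sum_{b\in B}\operatorname{im}b$ for each cover.

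The system $\Sigma(\Pi)$ has variables $X_1,X_2,X_3$, and $a_{ij}$ for each generator $a$ and distinct $i,j\in\{1,2,3\}$. For all $\{i,j,l\}=\{1,2,3\}$, its dependencies are
\begin{align*}
&X_i,X_j\to a_{ij},\qquad a_{ij},X_j\to X_i&&\text{for each generator }a,\\
&1_{ij},X_i\to X_j,\\
&b_{ij},a_{jl}\to c_{il},\qquad c_{il},a_{jl}\to b_{ij}&&\text{for each relation }ab=c,\\
&X_i,\{b_{ij}:b\in B\}\to a_{ij}&&\text{for each cover }a\le B.
\end{align*}
A representation gives a linear solution of length $\dim W$ in $W^3$. Writing $u^{(i)}$ for the copy of $u\in W$ in the $i$th summand, assign that summand to $X_i$, and assign $\{u^{(i)}+(au)^{(j)}:u\in W\}$ to $a_{ij}$.

Call an admissible $h$ on $\Sigma(\Pi)$ \textbf{$\eps$-close} if $h(X_1,X_2,X_3)\ge3-\eps$ and $h(v\mid S)\le\eps$ for every dependency. The next lemma says that such an $h$ behaves approximately like a representation: $\rho(w)$ plays the role of the normalised rank of the product $w$. We write $\lambda$ for the empty word, and $uS=\{uw:w\in S\}$.

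\begin{lemma}\label{lem:words}
There is an absolute constant $\kappa\ge2$ with the following property. Let $h$ be $\eps$-close and let $L\ge1$. For a set $S$ of words in the generators, put $\err(S)=\eps\sum_{w\in S}\kappa^{|w|+1}$. Then there is a polymatroid $\rho$ on the words of length at most $L$ such that, whenever all terms are defined,
\begin{enumerate}
\item[(a)] $\rho(\lambda)\le1$ and $\rho(w\mid\lambda)\le\err(w)$;
\item[(b)] $\rho(aw\mid aS)\le\rho(w\mid S)+\err(aw)+\err(aS)$ for each generator $a$;
\item[(c)] $\rho(abw\mid cw)+\rho(cw\mid abw)\le\err(abw)$ for each relation $ab=c$;
\item[(d)] $\rho(a\mid B)\le\err(a)+\err(B)$ for each cover $a\le B$;
\item[(e)] $h(a_{12}\mid X_1)\le\rho(a)+\err(a)$ for each generator $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in almost entropic extensions of $h$, all denoted by $h$. In this proof, implied constants are absolute and $\{i,j,l\}=\{1,2,3\}$. Given $\delta\ge\eps$, write $S\preceq T$ if $h(S\mid T)=O(\delta)$.

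Let $u$ be $X_i$, or a variable $a_{ij}$ or $a_{il}$. Then $h(u,X_j,X_l)\ge3-2\eps$, so
\begin{equation}\label{eq:indep}
h(u\mid X_j,X_l)\ge1-2\eps,\qquad I(u;X_j,X_l)\le2\eps.
\end{equation}
We may therefore \emph{cancel} $u$: if $S\cup T\preceq X_j,X_l$, then $h(S\mid T)\le h(S\mid T,u)+O(\delta)$.

Consider triples $Y=(Y_1,Y_2,Y_3)$ of subsets of the ground set. Call $Z$ a \emph{$\delta$-image} of $Y$ under $a$ if, for all $i\ne j$, the four numbers
\[
h(Y_i\mid X_i),\quad h(Z_j\mid X_j),\quad h(Z_j\mid Y_i,a_{ij}),\quad h(Y_i\mid Z_j,a_{ij})
\]
are at most $\delta$. Call $Y$ \emph{$\delta$-linear} if it is a $\delta$-image of itself under $1$. The triple $X=(X_1,X_2,X_3)$ is $\eps$-linear. A coordinatewise union of images under $a$ is an image of the union, with the errors added.

\begin{claim}\label{cl:exists}
If $Y$ is $\delta$-linear and $a$ is a generator, then some extension contains an $O(\delta)$-linear triple $Z$ that is an $O(\delta)$-image of $Y$ under $a$.
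\end{claim}

Fix $l$, and put $S=Y_i\cup\{a_{il}\}$ and $U=Y_j\cup\{a_{jl}\}$. By the relation $a1=a$ we have $1_{ij}\preceq a_{il},a_{jl}$. Hence $Y_j\preceq S,a_{jl}$ and $Y_i\preceq U,a_{il}$, so $h(U\mid S)$ and $h(S\mid U)$ are at most $1+O(\delta)$. So is $h(U\mid X_l)$, because $U\preceq X_j,X_l$. On the other hand $S\preceq X_i,X_l$, so \eqref{eq:indep} gives $h(U\mid S,X_l)\ge1-O(\delta)$. Therefore $I(U;X_l\mid S)$ and $I(U;S\mid X_l)$ are $O(\delta)$.

Apply Lemma \ref{lem:AK} with $T=X_l$, and call the new element $Z_l$. By \eqref{eq:AK}, $Z_l\preceq S$ and $Z_l\preceq X_l$. Moreover, by \eqref{eq:indep},
\[
h(Y_i\mid Z_l,a_{il})=h(S\mid U)-h(a_{il}\mid Z_l)=O(\delta).
\]
Given $a_{il}$ and $a_{jl}$, the sets $Z_l,Y_i,Y_j$ now determine one another up to $O(\delta)$. Cancelling $a_{il}$ gives $Z_l\preceq Y_j,a_{jl}$ and $Y_j\preceq Z_l,a_{jl}$. Doing this for $l=1,2,3$ produces the image $Z$.

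Finally, the relation $1a=a$ gives $a_{il}\preceq a_{ij},1_{jl}$. Given $a_{ij}$ and $1_{jl}$, the sets $Z_j,Y_i,Z_l$ therefore determine one another up to $O(\delta)$. Cancelling $a_{ij}$ shows that $Z$ is $O(\delta)$-linear. This proves the claim.

\begin{claim}\label{cl:compose}
Let $ab=c$ be a relation. If $Z$ is a $\delta$-image of $Y$ under $b$, and $Z'$ is a $\delta$-image of $Z$ under $a$, then $Z'$ is an $O(\delta)$-image of $Y$ under $c$.
\end{claim}

Indeed $b_{ij}\preceq c_{il},a_{jl}$. Given $c_{il}$ and $a_{jl}$, the sets $Y_i,Z_j,Z'_l$ therefore determine one another up to $O(\delta)$, and we cancel $a_{jl}$.

\begin{claim}\label{cl:mono}
If $Z,Z'$ are $\delta$-images of $Y,Y'$ under $a$, then $h(Z_j\mid Z'_j)\le h(Y_i\mid Y'_i)+O(\delta)$ for $i\ne j$.
\end{claim}

Indeed, by cancellation, $h(Z_j\mid Z'_j)\le h(Z_j\mid Z'_j,a_{ij})+O(\delta)\le h(Y_i\mid Y'_i)+O(\delta)$.

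Put $[\lambda]=X$. Using Claim \ref{cl:exists} repeatedly, adjoin triples $[w]$ for all $|w|\le L$, such that $[aw]$ is $\kappa_0^{|aw|}\eps$-linear and is a $\kappa_0^{|aw|}\eps$-image of $[w]$ under $a$. Here $\kappa_0\ge1$ is absolute. Define
\[
\rho(S)=\frac13\sum_{i=1}^3h\Bigl(\,\bigcup_{w\in S}[w]_i\Bigr),
\]
and take $\kappa$ to be a sufficiently large multiple of $\kappa_0$. Then (a) is immediate. Part (b) is Claim \ref{cl:mono} for $[w]$ and the union of the triples of $S$, averaged over $(i,j)=(1,2),(2,3),(3,1)$. By Claim \ref{cl:compose}, both $[abw]$ and $[cw]$ are images of $[w]$ under $c$, so Claim \ref{cl:mono} also gives (c).

For a generator $b$ we have $h(X_i,[b]_j,b_{ij})\le1+h([b]_j)+O(\eps)$, since $[b]$ is an image of $X$. Also $h(X_i,[b]_j)\ge1+h([b]_j)-O(\eps)$ by \eqref{eq:indep}. Hence
\begin{equation}\label{eq:read}
h(b_{ij}\mid X_i,[b]_j)=O(\eps).
\end{equation}
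Claim \ref{cl:mono} for the generator $1$, with $Y'$ and $Z'$ empty, shows that the three numbers $h([b]_j)$ agree up to $O(\eps)$. So \eqref{eq:read} gives (e). For (d), take $\delta=(|B|+1)\eps$. Then
\[
[a]_j\ \preceq\ X_i,a_{ij}\ \preceq\ X_i,\{b_{ij}:b\in B\}\ \preceq\ X_i,\textstyle\bigcup_{b\in B}[b]_j,
\]
and we cancel $X_i$.
\end{proof}

The last lemma fits a program of $n^2$ bits into a presentation of size $O(n)$. It is essential that the constant $C$ does not depend on the running time.

\begin{lemma}\label{lem:machine}
There are an even integer $K$ and an integer $C\ge2$ with the following property. For every large $n$ there are an integer $T\ge\BB(n^2-1)$ and a presentation of size $O(n)$, with a generator $s$, such that
\begin{enumerate}
\item[(i)] some representation has dimension $K^{T+1}$ and gives $s$ rank one;
\item[(ii)] for all $\eps\ge0$, every $\eps$-close $h$ satisfies $h(s_{12}\mid X_1)\le K^{-T-1}+(C-1)\eps$.
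\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The machine.} Fix a queue machine $\mathcal M$, with input letters $\mathtt d,\mathtt r,\mathtt b_0,\mathtt b_1$, that behaves as follows. It checks that its input begins with
\begin{equation}\label{eq:input}
\Bigl(\prod_{i=1}^n\prod_{j=1}^n\mathtt d^n\,\mathtt r^i\,\mathtt b_{\pi_{ij}}^{\,j}\Bigr)\mathtt d
\end{equation}
for some $n\ge1$ and some binary $n\times n$ matrix $\pi$. If not, it never stops. If so, it reads no further, writes $\pi$ as a string, removes the last one and the zeros after it, and runs $\mathsf U$ on the rest. It then idles for as many steps as the output of $\mathsf U$, and stops. For the given $n$, choose $\pi$ so that this output is $\BB(n^2-1)$.

The input is supplied by a walk in a digraph $\Gamma$ on $4n$ vertices. It has vertices $d_1,\dots,d_n$ labelled $\mathtt d$, vertices $r_1,\dots,r_n$ labelled $\mathtt r$, and vertices $c_{j,z}$ labelled $\mathtt b_z$, for $1\le j\le n$ and $z\in\{0,1\}$. Its arcs are those of the paths
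\[
d_1\to\dots\to d_n\to r_1\to\dots\to r_n,\qquad c_{n,z}\to\dots\to c_{1,z}\to d_1,
\]
together with the \emph{jumps} $r_i\to c_{j,\pi_{ij}}$. Write $y_v$ for the label of $v$. Walks start at $v_0=c_{1,0}$ and spell the labels of the subsequent vertices. Exactly one walk spells a word of the form \eqref{eq:input}, and it spells the word for our $n$ and $\pi$. A walk of length $t$ has at most $t/n$ jumps, and is determined by their times and targets. So there are at most $2^tn^{t/n}\le4^t$ such walks.

A \emph{configuration} is a word $q\sigma v$, with $q\in Q$, $\sigma\in\Lambda^*$ and $v\in V(\Gamma)$; these three alphabets are taken disjoint. Form a tree with root $w_0=q_0x_0v_0$ as follows. A node $qv$ is a leaf. For $\theta=(q,x)$, a node $qx\sigma v$ has the single child $q_\theta\sigma p_\theta v$ if $\theta$ is not reading. If $\theta$ is reading, it has a child $q_\theta\sigma p_\theta y_{v'}v'$ for each arc $v\to v'$.

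The nodes at depth $t$ come from walks of length at most $t$, none of which extends another. Every vertex of $\Gamma$ has an outgoing arc, so there are at most $4^t$ such nodes. They are words of length $O(t+1)$. The tree has exactly one leaf, and its depth $T$ is at least $\BB(n^2-1)$.

\emph{The presentation.} Let $K\ge8$ be an even integer, to be chosen later. The generators are
\begin{itemize}
\item $1$, $0$, $s$, and the elements of $Q$, $\Lambda$ and $V(\Gamma)$;
\item $\hat v$ and $\check v$ for $v\in V(\Gamma)$;
\item $\alpha_\theta^j,\beta_\theta^j,\gamma_\theta^j,\psi_\theta^j$ and $\alpha_*^j,\psi_*^j$, for $\theta\in Q\times\Lambda$ and indices $1\le j\le K$.
\end{itemize}
For all $\theta=(q,x)$, $y\in\Lambda$, $v\in V(\Gamma)$ and $1\le i,j\le K$, impose
\begin{align}
\alpha_\theta^j\,qx&=q_\theta\,\beta_\theta^j,\label{R1}\\
\beta_\theta^j\,y&=y\,\beta_\theta^j,\label{R2}\\
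\beta_\theta^j\,v&=\begin{cases}p_\theta\,\hat v\,\gamma_\theta^j&\text{if $\theta$ is reading},\\ p_\theta\,v\,\gamma_\theta^j&\text{otherwise},\end{cases}\label{R3}\\
\psi_\theta^i\alpha_\theta^j\,qx&=\begin{cases}qx&\text{if }i=j,\\0&\text{otherwise},\end{cases}
\qquad
\psi_*^i\alpha_*^j\,qv=\begin{cases}qv&\text{if }i=j,\\0&\text{otherwise},\end{cases}\label{R4}
\end{align}
as well as $\check v=y_vv$ and $s=w_0$. The covers are $0\le\emptyset$, and $\hat v\le\{\check v':v\to v'\}$ for each $v$.

To put an equation $u=u'$ between words in the required form, add a generator $\langle z\rangle$ for each suffix $z$ of $u$ or $u'$ of length at least two, and put $\langle a\rangle=a$ for single letters. Then use the relations $a\langle z\rangle=\langle az\rangle$ and $1\langle u\rangle=\langle u'\rangle$. One passes from $u$ to $u'$ by a number of relations that depends only on $\mathcal M$. For fixed $K$ the presentation has size $O(n)$.

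\emph{Proof of (i).} Let $w_0,\dots,w_T$ be the path to the leaf. Take basis vectors $(t,\iota,u)$, where $0\le t\le T$, $\iota\in\{1,\dots,K\}^t$, and $u$ is a possibly empty suffix of $w_t$. A step shortens a configuration by at most one letter, so $|w_t|\le T-t+2$. The number of these vectors is at most $\sum_{t\le T}K^t(T-t+3)\le K^{T+1}$. Add dummy basis vectors to reach dimension $K^{T+1}$.

In what follows, a generator kills every basis vector on which it is not specified. A letter $y\in Q\cup\Lambda\cup V(\Gamma)$ maps $(t,\iota,u)$ to $(t,\iota,yu)$ if $yu$ is a suffix of $w_t$. For $t<T$ write $w_t=qx\sigma v$, $\theta=(q,x)$ and $w_{t+1}=q_\theta\sigma\tau$. For every suffix $\sigma'$ of $\sigma$, set
\begin{align*}
\alpha_\theta^j&:(t,\iota,w_t)\mapsto(t+1,\iota j,w_{t+1}),&
\psi_\theta^j&:(t+1,\iota j,w_{t+1})\mapsto(t,\iota,w_t),\\
\beta_\theta^j&:(t,\iota,\sigma'v)\mapsto(t+1,\iota j,\sigma'\tau),&
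\gamma_\theta^j&:(t,\iota,\lambda)\mapsto(t+1,\iota j,\lambda).
\end{align*}
If this step reads along the arc $v\to v'$, let $\hat v$ map $(t+1,\iota j,\lambda)$ to $(t+1,\iota j,y_{v'}v')$.

Split the whole basis into $K$ blocks of size $K^T$. Let $\alpha_*^j$ map the vectors $(T,\iota,w_T)$ bijectively onto the $j$th block, and let $\psi_*^j$ invert this bijection. Let $1$ be the identity, and define $s$, $\check v$ and the $\langle z\rangle$ as the corresponding products.

Both sides of \eqref{R1}--\eqref{R3} vanish on all basis vectors except some at the times $t$ when $\theta$ is applied. At such a time, with $w_t=qx\sigma v$:
\begin{itemize}
\item both sides of \eqref{R1} are nonzero only on $(t,\iota,\sigma v)$, and send it to $(t+1,\iota j,w_{t+1})$;
\item both sides of \eqref{R2} are nonzero only on the $(t,\iota,\sigma'v)$ for which $y\sigma'$ is a suffix of $\sigma$, and send these to $(t+1,\iota j,y\sigma'\tau)$;
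\item both sides of \eqref{R3} are nonzero only for the last letter $v$ of $w_t$ and on $(t,\iota,\lambda)$, and send it to $(t+1,\iota j,\tau)$.
\end{itemize}
The relations \eqref{R4} and the covers hold by construction. Finally $w_t\ne w_0$ for $t>0$, since otherwise the tree would have a second leaf at depth $T-t$. So $s$ has rank one.

\emph{Proof of (ii).} Until $K$ is chosen, implied constants depend only on $\mathcal M$. Take $\rho$ from Lemma \ref{lem:words}, with $L$ large. Iterating (b) gives, for any word $u$,
\begin{equation}\label{eq:prefix}
\rho(uw\mid uS)\le\rho(w\mid S)+2\err(uw)+2\err(uS).
\end{equation}
Fix a node $w$ with $m$ children, and put $\eta=(m+1)(2\kappa)^{|w|}\eps$. All words below have length at most $|w|+O(1)$. By (c) and \eqref{eq:prefix}, if two of them are linked by $O(|w|)$ applications of relations, then each determines the other up to $O(\eta/(m+1))$ in $\rho$.

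Write $\alpha^j,\psi^j$ for $\alpha_\theta^j,\psi_\theta^j$ if $w=qx\sigma v$ and $\theta=(q,x)$, and for $\alpha_*^j,\psi_*^j$ if $w$ is the leaf. By \eqref{R4}, the word $\psi^i\alpha^iw$ rewrites to $w$. For $j\ne i$, the word $\psi^i\alpha^jw$ rewrites to a word $0u$, and $\rho(0u)\le\rho(0)+\rho(0u\mid0)=O(\eta)$ by (a), (b) and (d). Applying (b) to the generator $\psi^i$ therefore gives
\[
\rho\bigl(\alpha^iw\mid\{\alpha^jw:j\ne i\}\bigr)\ge\rho(w)-O(K\eta).
\]
By the chain rule,
\begin{equation}\label{eq:amplify}
\rho(\alpha^1w,\dots,\alpha^Kw)\ge K\rho(w)-O(K^2\eta).
\end{equation}

If $w$ is the leaf, the left side of \eqref{eq:amplify} is at most $1+O(K\eta)$ by (a). Otherwise \eqref{R1}--\eqref{R3} rewrite $\alpha^jw$ to $u\gamma_\theta^j$, where $u=q_\theta\sigma p_\theta v$ or $u=q_\theta\sigma p_\theta\hat v$. By (a) and \eqref{eq:prefix}, $\rho(u\gamma_\theta^j\mid u)=O(\eta)$. In the first case $u$ is the child of $w$. In the second case, (d) and \eqref{eq:prefix} show that $u$ is determined up to $O(\eta)$ by the $m$ words $q_\theta\sigma p_\theta\check v'$, which rewrite to the children of $w$. In both cases the left side of \eqref{eq:amplify} is at most $\sum_{w'}\rho(w')+O(K\eta)$, where $w'$ runs over the children.

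Let $S_t$ be the sum of $\rho(w)$ over the nodes at depth $t$. There are at most $4^t$ of them, each of length $O(t+1)$. So for some constant $A$ depending only on $\mathcal M$,
\[
KS_t\le S_{t+1}+\mathbf 1_{t=T}+K^2A^{t+1}\eps,\qquad S_t\le4^t+A^{t+1}\eps.
\]
Now fix $K\ge2A$. For any $t>T$, taking $L$ large enough in terms of $t$, we obtain
\[
\rho(w_0)=S_0\le K^{-T-1}+K^2\eps+K^{-t}(4^t+A^{t+1}\eps).
\]
By (e) and the relation $s=w_0$, we have $h(s_{12}\mid X_1)\le\rho(w_0)+O(\eps)$. The quantity $h(s_{12}\mid X_1)$ does not depend on $t$ or $L$, so letting $t\to\infty$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Part 1.} Let $\Pi$ be given by Lemma \ref{lem:machine}, and put $t=CK^{T+1}$. We extend $\Sigma(\Pi)$ so that the rank of $s$ is rewarded at the rate $1/C$. Add a variable $z$ and families of variables $F=\{F_1,\dots,F_{C-1}\}$ and $J=\{J_1,\dots,J_C\}$, with the dependencies
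\[
X_2,F,z\to J_l,\qquad J_l\to z,\qquad J\to F_l,\qquad X_1,s_{12},J\to X_2
\]
for all possible $l$. Let $E$ be the resulting set of variables. We show that this system has stable value $r=C+2+1/t$.

For the linear solution, take the direct sum of $C$ copies of the representation in (i). It has dimension $t$, and $s$ has rank $C$. Assign independent new spaces of dimension $t$ to the $F_l$, and of dimension one to $z$. Let $U$ be a complement of the image of $s$ in the space of $X_2$. The sum of $U$ and the spaces of the $F_l$ has dimension $C(t-1)$. Split it into $C$ summands of dimension $t-1$, and assign to $J_l$ the $l$th summand plus the space of $z$. All dependencies hold, and the total dimension is $(C+2)t+1$.

Conversely, let $h$ be admissible with violation $\xi$. Write $X=\{X_1,X_2,X_3\}$, and put
\[
\eps_0=C+2-h(X,F)\ge0,\qquad y=h(z\mid X,F).
\]
The restriction of $h$ to $\Sigma(\Pi)$ is $(\eps_0+\xi)$-close. So (ii) gives
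\[
h(X_1,s_{12})\le1+K^{-T-1}+(C-1)(\eps_0+\xi).
\]
Each $J_l$ determines $z$ up to $\xi$, so $h(J_l\mid z)\le1+\xi-h(z)$. Since $h(z)\ge y$, this gives $h(J,z)\le C+C\xi-(C-1)y$. The last two kinds of dependencies give
\[
C+1-\eps_0+y\le h(X_1,X_2,F,z)\le h(X_1,s_{12})+h(J,z)+\xi.
\]
Combining these inequalities yields $y\le1/t+\eps_0+2\xi$. Every variable outside $X\cup F\cup\{z\}$ is the head of a dependency whose left side lies in that set. Hence
\[
h(E)\le C+2-\eps_0+y+\xi\le r+3\xi,
\]
as required.

The system has $O(n)$ variables and dependencies. By Lemma \ref{lem:graph}, there is a graph on at most $cn$ vertices, with $c$ an absolute constant, whose entropy is $k_0+1/N$. Here $k_0\le cn$ is an integer, and $N=t/2$ is an integer larger than $T$. Given a large $k$, take $n=\lfloor k/c\rfloor$ and add $k-k_0$ disjoint edges. The entropy becomes $k+1/N$, and $N>\BB(n^2-1)\ge\BB(c_1k^2)$ for a suitable constant $c_1>0$.

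\emph{Part 2.} Let $k<H(G)<k+1$. Take $G'$ from Lemma \ref{lem:kernel}, and put $j=\lfloor H(G')\rfloor$. Consider the algorithm that, on input $(G',j)$, computes the size $M_q$ of a largest code on $G'$ for $q=2,3,\dots$ until $M_q>q^j$. It then outputs the least positive integer $N$ with $M_q^N\ge q^{jN+1}$. The algorithm halts because $H(G')>j$, and its output satisfies
\[
H(G)-k=H(G')-j\ge1/N.
\]
Its input has $O(k^2)$ bits, so $N\le\BB(c_2k^2)$ for a constant $c_2$.
\end{proof}

The proof of Part 2 uses the fact that the entropy can be approximated from below. It says nothing about the values just below an integer.

\begin{question}
Is the distance from $k$ to the largest element of $\mathcal H$ below $k$ also $1/\BB(\Theta(k^2))$?
\end{question}

\end{document}
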